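# The Trade-off between Observation and Computation in Multiagent Bayesian Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact forecasting in a large dynamic Bayesian network (DBN) becomes feasible when the network is sectioned among agents and their interfaces are observed at every step. We ask whether these observations could be spent better. For $n$ agents on a tree of bounded degree, with $\kappa$-valued variables and $r$ extra observations per step, sectioning gives exact forecasts in $n\kappa^{O(n/r)}$ operations per step. Assuming exponentially secure local pseudorandom generators of linear stretch, we prove that this exponent is optimal up to a constant factor, for $1\le r\le cn$ and $\kappa$ above a constant. We construct a system whose designated sensor bits are almost perfectly predictable, yet no forecaster of cost $\kappa^{cn/r}$ predicts them appreciably better than chance, however it adapts its observations to the model and the data. Under the same assumption and for large $\kappa$, sectioning is optimal on every network of bounded degree, up to a constant in the exponent and a factor $O(\log^2 n)$ in the number of observations. Two further results need no hardness assumption. For junction tree methods and agents with persistent states, the logarithmic factor can be removed. For every structural time-invariant DBN, one repeated junction tree template attains the treewidth of the unrolled network at all long horizons.

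*Key words:* Forecasting, dynamic Bayesian networks, multiply sectioned Bayesian networks, active observation, junction trees, computational complexity

## 1. Introduction

A supply chain or a sensor network consists of many interacting components whose states are seen only indirectly. Such a system is described compactly by a DBN. The belief about its current state is not compact, because the evidence eventually couples all components. Factored approximations have guarantees when the system mixes or its interactions are weak [2, 3].

Xiang, Smith and Kroes [1] obtained tractability in another way. They section the domain among agents, forming a dynamic multiply sectioned Bayesian network (DMSBN), and require all agent interfaces to be observed. The belief then stays factorized for all parameter values. In effect, they pay for computation with observations. Their scheme is rigid in two respects: the same variables are observed at every step, and the same junction trees are reused at every step.

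A forecaster has many other options. It could move its observations around, save them for occasional snapshots, or direct them to wherever its belief has become complicated. It could also give up exactness. Whether any of this changes the price of tractability is the subject of this paper.

Earlier work does not answer the question. Observations have been selected for their information value [4], and cutsets for their effect on the width of a static network [5]. Approximate inference is NP-hard [6], and bounded treewidth is necessary for efficient inference under various hypotheses [7, 8, 9]. Planted constraint satisfaction gives lower bounds for learning to predict a passively observed sequence [10]. In these lower bounds, the algorithm does not choose what is observed. An instance that is hard for one observed set may be easy for another.

The reuse of junction trees has its own history. Slice-by-slice templates [11, 12] give constant-space inference, but can be much wider than an unconstrained triangulation [13]. Bilmes and Bartels [14] improve them by searching for boundaries that cut across slices. To our knowledge, it was not known whether some repeated template is always optimal.

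In this work, we establish the following.

1. On a tree of $n$ agents of bounded degree, with $r$ extra observations per step, the optimal worst-case exponent of $\kappa$ is $\Theta(n/r)$ (Theorem 1). The lower bound assumes local pseudorandom generators (Hypothesis 1), $1\le r\le cn$, and $\kappa$ above a constant. One model defeats all adaptive policies and all approximate algorithms, on data drawn from that model.
2. Under the same hypothesis and for large $\kappa$, fixed interfaces are optimal on every bounded-degree network, up to a constant in the exponent and $O(\log^2 n)$ in the number of observations (Theorem 2).
3. When the agents' states persist, any observation schedule that admits a junction tree of small width can be replaced by fixed interfaces, losing only constant factors at bounded degree (Theorem 3).
4. For every structural time-invariant DBN, a repeated template is exactly optimal in width once the horizon is quadratic in the slice size (Theorem 4).

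The idea behind the lower bounds is to let the system generate hard inference problems faster than they can be inspected. The construction uses Barrington's group programs [15] and Kilian's randomization of them [16]. Our observer resembles the probing adversary of [17], and guessing leaked bits is a standard device in leakage-resilient cryptography (see [18]). The use of flows and recursive sparse cuts follows [9, 19, 20]. The last step in the proof of Theorem 4 is a safe-separator argument in the sense of [21].

Section 2 gives the background, and Section 3 defines systems and forecasters. Section 4 constructs the hard systems, which are analyzed in Section 5. Sections 6 and 7 treat junction trees, and Section 8 concludes.

## 2. Background

### 2.1. DBNs and Junction Trees

A DBN has one slice of variables for each time $t$. Each variable has a conditional probability table (CPT), and its parents lie in the same or the preceding slice. As in [1], a DBN is *structural time-invariant* if its arcs repeat at every step, and *time-invariant* if its CPTs repeat as well. Its *moral graph* joins any two variables that occur in a common CPT.

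**Definition 1.** *A* **junction tree** *(JT) of a graph is a tree of vertex sets, called clusters, such that every vertex and every edge lies in a cluster, and the clusters containing any given vertex form a subtree. The* **separator** *of a tree link is the intersection of its two clusters. The* **width** *is the size of the largest cluster. The least width of a JT of a graph $M$ is denoted $w(M)$.*

Thus $w(M)$ is the treewidth plus one. We use three standard facts [22].

- **(J1)** The clusters that meet a connected vertex set form a subtree. If the set meets clusters on both sides of a tree link, it meets the separator of that link.
- **(J2)** Finitely many pairwise intersecting subtrees of a tree have a common node.
- **(J3)** If $H$ is a minor of $M$, then $w(H)\le w(M)$.

### 2.2. Local Pseudorandom Generators

Sections 4 and 5 rest on the following assumption.

**Hypothesis 1.** *There are constants $d$ and $\alpha_0>0$, and for each $N$ a function $G_0:\{0,1\}^N\to\{0,1\}^{2N}$ in which each output depends on at most $d$ inputs, with the following property. For all large $N$, no Boolean circuit of size $2^{\alpha_0N}$ distinguishes the image of a uniform seed from a uniform string with advantage above $2^{-\alpha_0N}$.*

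This is an exponentially secure local generator of linear stretch. The usual candidates derive from Goldreich's function [23]; see [24, 25] for constructions and related assumptions.

### 2.3. Group Programs and Flows

An *instruction* reads one input bit and returns one of two specified elements of the symmetric group $S_5$. By Barrington's theorem [15], for each $d'$ there is an $L$ with the following property. Every nonconstant Boolean function of at most $d'$ bits has a sequence of $L$ instructions whose product is the identity when the value is 0, and a fixed 5-cycle when the value is 1.

The *expansion* $h$ of a graph on $m\ge2$ vertices is the minimum, over nonempty sets $W$ of at most $m/2$ vertices, of the number of edges leaving $W$ divided by $|W|$. By the Leighton–Rao theorem [19], if $h>0$, one unit of flow can be routed between every ordered pair of vertices with total flow $O(m\log m/h)$ on each edge.

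## 3. Sectioned Systems and Forecasters

Let $\Gamma$ be a connected graph on $n\ge2$ agents, with degrees at most $\Delta$, where $\Delta\ge2$. We call its edges *links*.

**Definition 2.** *A* **sectioned system** *on $\Gamma$ is a structural time-invariant DBN of the following form. At time $t$, agent $j$ has a* **state** *$x_t^j$ and a* **sensor** *$y_t^j$, and link $e$ has an* **interface variable** *$u_t^e$. Values are $b$-bit strings, and $\kappa=2^b$. The* **subdomain** *$V_t^j$ consists of $x_t^j$, $y_t^j$ and the interface variables of the links at $j$. Each variable at time $t$ lies, together with its parents, in $V_{t-1}^j\cup V_t^j$ for some $j$.*

Sensors are always observed. When $\Gamma$ is a tree, a sectioned system is a DMSBN with hypertree $\Gamma$. In a supply chain, for instance, a state describes a factory, a sensor is its routine report, and an interface variable describes its dealings with a neighbor.

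Our lower bounds use only the *basic arcs*
$$x_{t-1}^j\to x_t^j,\qquad x_t^j\to y_t^j,\qquad u_t^e\to y_t^j\quad(e\text{ a link at }j).$$
They therefore apply to every structure that contains these arcs.

A *group* is a connected set of agents. Let $\mathrm{cut}_\phi(\Gamma)$ be the least number of links whose removal leaves components of at most $\phi$ agents. The next proposition is the method of [1], applied to groups.

**Proposition 1.** *If a suitable fixed set of $\mathrm{cut}_\phi(\Gamma)$ interface variables is observed at every step, then the exact posterior of the current slice can be maintained in $n\kappa^{O(\Delta\phi)}$ arithmetic operations per step. At the same cost one can sample from the one-step forecast and, if $\Gamma$ is a tree, compute the exact forecast of every subdomain.*

Proof: Observe the removed links. The unobserved variables of any CPT then belong to a single group, so the posterior is a product over groups. Each factor is a table on at most $(\Delta+2)\phi$ variables and is updated separately. To sample a forecast, sample these tables and simulate the next slice. If $\Gamma$ is a tree, the groups form a tree. Their variables at times $t$ and $t+1$ are then the clusters of a JT, in which propagation gives the exact forecasts. □

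We compare this method with a very general competitor. Certain bits of the sensor values are designated as *readings*, and the task is to predict them.

**Definition 3.** *A* **forecaster** *is a sequence of randomized Boolean circuits, one for each time. Circuit $t$ receives all sensor values at time $t$ and a memory string from circuit $t-1$. It outputs a new memory string and a guess for each reading at time $t+1$. It may contain gates that take the name of a state or interface variable at time $t$ and return its value. Such a query is a* **probe**, *and a gate may decline to make one.*

*The* **cost** *is the supremum of the circuit sizes, counting input wires. The* **rate** *is the upper limit, as $T\to\infty$, of the expected number of probes up to time $T$ divided by $T$. The* **accuracy** *is the upper limit of the expected fraction of readings up to time $T$ that are guessed correctly.*

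The circuits may depend arbitrarily on the model, so compilation is free. Probes may be adaptive, even within a step, and may be saved for bursts. The cost is always at least $nb$.

**Definition 4.** *A sectioned system with designated readings is* **$(r,S,\delta)$-hard** *if the Bayes-optimal guesses from the sensors alone have accuracy at least $1-\delta$, while every forecaster of rate at most $r$ and cost at most $S$ has accuracy at most $1/2+\delta$.*

In a hard system the sensors already contain the required information. The obstacle is computational.

## 4. Construction of Hard Systems

Assume Hypothesis 1 and fix $\delta\in(0,1/4)$. In this section and the next, constants depend only on $\delta$, $\Delta$ and the generator, unless stated otherwise. Put $K=1+\lceil1/\delta\rceil$.

### 4.1. A Function That Determines Its Secret

**Lemma 1.** *There is a constant $\alpha>0$ and, for each $N$, a function $G:\{0,1\}^N\to\{0,1\}^{KN}$ with a set of $O(\sqrt N)$* **frozen** *inputs, such that the following hold.*

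1. *Each output depends on $O(1)$ inputs. Each input that is not frozen feeds at most $\sqrt N$ outputs.*
2. *For large $N$, no circuit of size $2^{\alpha N}$ distinguishes the image of a uniform seed from a uniform string with advantage above $2^{-\alpha N}$.*
3. *Write $G(k)=(Z,Z')$, where $Z'$ has $N$ bits. If $k$ is uniform subject to its frozen bits being zero, then the bits of $Z'$ can be guessed from $Z$ with average error at most $\delta$.*

Proof: Apply $G_0$ a total of $K$ times, each time emitting half of the output and using the other half as the next seed. Each output depends on at most $d^K$ inputs. The usual hybrid argument gives part 2 with $\alpha=\alpha_0/2$. Freeze the inputs that feed more than $\sqrt N$ outputs. There are at most $Kd^K\sqrt N$ of them.

For part 3, list the outputs in a uniformly random order. Let $h_i$ be the conditional entropy of the $i$th output given its predecessors, averaged over orders. By symmetry, and because conditioning reduces entropy, $h_i$ is nonincreasing. Also $\sum_i h_i\le N$. Hence $h_{(K-1)N+1}\le1/(K-1)\le\delta$.

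By symmetry again, this is the average conditional entropy of each of the last $N$ outputs given the first $(K-1)N$. Fix an order that is no worse than the average. A bit of conditional entropy $h$ can be guessed with error at most $h/2$. Reordering the outputs does not affect parts 1 and 2. □

For a seed $k$ whose frozen bits are zero and a *secret* $s\in\{0,1\}^N$, define
$$F(k,s)=(Z,\;Z'\oplus s).$$
Each nonconstant output of $F$ has a program of a constant number $L$ of instructions, none of which reads a frozen bit. Constant outputs will be ignored.

### 4.2. Plans

Put $B=2(\Delta+1)KL$ and $\ell=\lfloor b/(8B)\rfloor$. We assume $b\ge8B$, so that $8B\ell\le b\le16B\ell$.

**Definition 5.** *Let $U$ be a group, let $N=|U|\ell$, and let $D\le n\ell$ be a positive integer. A* **plan of length $D$** *for $U$ assigns each of the $2N$ inputs of $F$ to an agent of $U$, its* **holder**. *It assigns to each output a step in $\{1,\dots,D\}$ and a walk in $U$ that visits the holders of its instructions in order. Each agent holds at most $B\ell$ inputs. In each step, each link is traversed at most $B\ell$ times and each agent is visited at most $B\ell$ times.*

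**Lemma 2.**

1. *Every group $U$ has a plan of length $|U|$.*
2. *Suppose that each ordered pair of agents in $U$ is assigned a random simple path in $U$. Suppose also that the path of a uniformly random pair uses each link with probability at most $D/|U|$. Then $U$ has a plan of length $D$ for all sufficiently large $b$.*

Proof: For part 1, give each agent $\ell$ seed bits and $\ell$ secret bits, and assign at most $K\ell$ outputs to each step. Join successive holders by simple paths. A walk then uses each agent and each link at most $L$ times.

For part 2, choose all holders and all steps independently and uniformly. Join the holders of successive instructions by the given random paths, using the empty path when the holders coincide. An agent holds $2\ell$ inputs in expectation. In one step, the expected number of traversals of a link is at most
$$KN\cdot L\cdot\frac1D\cdot\frac D{|U|}=KL\ell .$$
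A visit either starts a walk or follows a traversal. So an agent has at most $K\ell+\Delta KL\ell$ expected visits in a step. All these expectations are at most $B\ell/2$.

Now fix $U$ and $D$, and let $\ell$ grow. Each count is a sum of $O(\ell)$ bounded terms. By part 1 of Lemma 1, each term is independent of all but $O(\sqrt\ell)$ others. The variances are therefore $O(\ell^{3/2})$. There is a fixed number of counts, so by Chebyshev's inequality all of them are at most $B\ell$ with probability tending to one. □

### 4.3. The Dynamics

Let $U_1,\dots,U_p$ be disjoint groups with plans of lengths $D_1,\dots,D_p$. Agents outside the groups, and links not inside a group, have constant variables. Each group divides time into *epochs* of its own length $D_i$.

At every step, the interface variable of each link inside a group is a fresh list of $B\ell$ independent uniform elements of $S_5$, called *masks*. Each traversal of the link in that step is allotted its own mask.

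Consider a walk $j_0,\dots,j_q$ with masks $m_1,\dots,m_q$, and put $m_0=m_{q+1}=1$. Let $\pi_a$ be the product of the instructions executed at visit $a$, or the identity if there are none. Agent $j_a$ has $m_a$ and $m_{a+1}$ in its subdomain.

**Algorithm 1 (Evolve).** *At each step, each agent $j$ in a group does the following:*

1. If the step begins an epoch, keep the secret bits of the previous epoch and draw fresh uniform values for the inputs held, with frozen bits zero. Otherwise, keep the state unchanged.
2. For each visit $a$ to $j$ by a walk of this step, publish $m_a^{-1}\pi_am_{a+1}$ in the sensor.
3. Display in the sensor those secret bits of the previous epoch that are due in this step.

The displayed secret bits are the readings. Each is displayed once, and each agent spreads them over the epoch as evenly as possible. The first epoch has no readings.

An element of $S_5$ takes 7 bits, so every variable fits into $8B\ell\le b$ bits. Only basic arcs are used, and the CPTs are periodic in time. A state uses at most $2B\ell$ bits. If every $D_i\le2^{6B\ell}$, the state can also hold a step counter, and the system is then time-invariant.

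We call one epoch of one group an *instance*. A state or interface variable *touches* the instance if it lies inside that group during that epoch or the next. Each variable touches at most two instances.

**Lemma 3.** *The sensors of an instance determine $F(k,s)$. Moreover, the randomness of the whole system can be represented as $(k,\omega)$, where $k$ is the seed of the instance and $\omega$ is independent of $k$, so that for fixed $\omega$:*

1. *each group element published for the instance depends on at most one bit of $Z$;*
2. *its readings are the bits of $Z'$, each added to a constant;*
3. *all other parts of the sensors are constant, as are all state and interface variables not touching the instance.*

Proof: The elements published along a walk have product $\pi_0\cdots\pi_q$, which determines the output bit.

Fix $k$. The secret $s$ is in bijection with $Z'\oplus s$. Given $k$ and $s$, the $q$ masks of a walk are in bijection with its first $q$ published elements. So $Z'\oplus s$ and these elements are jointly uniform, whatever $k$ is. Let $\omega$ consist of them and of all remaining random choices. The last element of a walk is determined by the first $q$ and by the output bit. That bit is either a bit of $Z$ or a part of $\omega$. The three claims follow. □

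## 5. Optimality of Interface Observation

The first theorem determines the optimal exponent on trees, the setting of [1].

**Theorem 1.** *Let $\Gamma$ be a tree on $n$ agents with degrees at most $\Delta$, and let $1\le r\le n$.*

1. *In every sectioned system on $\Gamma$, observing a suitable fixed set of at most $r$ interface variables permits exact forecasting in $n\kappa^{O(n/r)}$ arithmetic operations per step.*
2. *Assume Hypothesis 1. For each $\delta\in(0,1/4)$ there are constants $c>0$ and $\kappa_0$, independent of $\Gamma$, $n$ and $r$, such that whenever $r\le cn$ and $\kappa\ge\kappa_0$, some sectioned system on $\Gamma$ is $(r,\kappa^{cn/r},\delta)$-hard. If also $\kappa\ge n^3$, the system can be chosen time-invariant.*

The second theorem is a converse to Proposition 1 on each individual network.

**Theorem 2.** *Assume Hypothesis 1. For each $\Delta$ and $\delta\in(0,1/4)$ there is a constant $c>0$ with the following property. Let $\Gamma$ be connected with degrees at most $\Delta$, and let $1\le\phi<n$. For all sufficiently large $\kappa$, some time-invariant sectioned system on $\Gamma$ is*
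$$\left(\frac{c\,\mathrm{cut}_\phi(\Gamma)}{\log^2n},\ \kappa^{c\phi},\ \delta\right)\text{-hard.}$$

Both lower bounds come from the next proposition. Its quantity $\Lambda$ measures how fast the system draws new seed bits, in units of $\ell$ bits per step.

**Proposition 2.** *Under Hypothesis 1 there is a constant $c_1\in(0,1]$ with the following property. Suppose that each group in Section 4.3 has at least $\phi$ agents, and put $\Lambda=\sum_i|U_i|/D_i$. Then the system is $(c_1\Lambda,\kappa^{c_1\phi},\delta)$-hard.*

Proof: By Lemma 3, $F(k,s)$ is known before any bit of $s$ must be guessed. By part 3 of Lemma 1, the Bayes-optimal accuracy is at least $1-\delta$.

Put $\beta=\min(\alpha,\delta^2/8)$ and $\gamma=\beta/(32B)$. Consider a forecaster of rate $r\le c_1\Lambda$ and cost $S\le\kappa^{c_1\phi}$. Fix an instance with group $U$, length $D$ and seed length $N=|U|\ell$. Call it *overprobed* if more than $\gamma|U|$ probes are made of variables touching it. Let $E$ be the event that it is not overprobed and that at least $(1/2+\delta/4)N$ of its readings are guessed correctly. We first show that
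$$P(E)\le\delta/4.\tag{1}$$

Add the forecaster's coins to the variable $\omega$ of Lemma 3, and fix a value of $\omega$ with $P(E\mid\omega)\ge P(E)$. The memory entering the first step of the instance is then constant. Define a test on strings $(Z,Z')$ as follows.

- Draw a uniform string $\lambda$ of $\lfloor\gamma|U|\rfloor$ blocks of $b$ bits. Its length is at most $16B\gamma N=\beta N/2$.
- Run the forecaster through the two epochs, computing the sensors from $(Z,Z')$ as in Lemma 3.
- Answer probes touching the instance with successive blocks of $\lambda$, and with zeros once $\lambda$ is used up. Answer other probes with their constant values.
- Accept if at least $(1/2+\delta/4)N$ readings of the instance are guessed correctly.

Since $S\ge nb\ge\max(N,D)$, the test has size $S^{O(1)}$. Also
$$2\le S\le2^{c_1b\phi}\le2^{16Bc_1N}.$$
Thus a small enough $c_1$ makes the test smaller than $2^{\alpha N}$, and forces $N$ to exceed any prescribed constant. Part 2 of Lemma 1 applies to the randomized test by averaging over $\lambda$.

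Suppose $(Z,Z')$ is uniform. For fixed $Z$ and $\lambda$, each guess depends only on bits of $Z'$ displayed earlier. The number of correct guesses is therefore binomial with parameters $N$ and $1/2$. By Hoeffding's inequality, the test accepts with probability at most $e^{-\delta^2N/8}\le2^{-\beta N}$.

Suppose instead that $(Z,Z')=G(k)$ for a uniform $k$. The frozen bits of $k$ are zero with probability $2^{-O(\sqrt N)}$. Given this, the true run with randomness $(k,\omega)$ satisfies $E$ with probability at least $P(E)$. For such a run, $\lambda$ begins with the true probe answers with probability at least $2^{-\beta N/2}$. The test then reproduces the run and accepts. Hence
$$P(E)\,2^{-\beta N/2-O(\sqrt N)}\le2^{-\beta N}+2^{-\alpha N}.$$
For large $N$ this gives (1).

By (1), the expected fraction of correct guesses for an instance is at most $1/2+\delta/2+P(\text{overprobed})$. By Markov's inequality, $N\cdot P(\text{overprobed})$ is at most $\ell/\gamma$ times the expected number of probes touching the instance. Each probe touches at most two instances. Summed over the instances whose readings are complete at time $T$, these terms give at most $2\ell(rT+o(T))/\gamma$.

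Up to a quantity bounded in $T$, these instances have $\ell\Lambda T$ readings and account for all readings so far. So the accuracy is at most
$$\frac12+\frac\delta2+\frac{2r}{\gamma\Lambda}.$$
This is at most $1/2+\delta$ when $c_1\le\delta\gamma/4$. □

Proof of Theorem 1: For each integer $1\le\phi\le n$, the tree can be partitioned into groups with between $\phi$ and $\Delta\phi$ agents. To see this, root it at a leaf and repeatedly detach a minimal descendant subtree with at least $\phi$ agents. Such a subtree has at most $1+(\Delta-1)(\phi-1)$ agents. When fewer than $\phi$ agents remain, add them to the last subtree detached.

For part 1, take $\phi=\lceil n/r\rceil$. Fewer than $r$ links join different groups, and Proposition 1 applies.

For part 2, put $c=c_1^2/(2\Delta)$, $\kappa_0=2^{8B}$ and $\phi=\lfloor c_1n/(\Delta r)\rfloor$. Then $1\le\phi\le n$ and $c_1\phi\ge cn/r$. Give each group the plan of part 1 of Lemma 2. Now $\Lambda$ is the number of groups, so $\Lambda\ge n/(\Delta\phi)\ge r/c_1$. Proposition 2 gives the hardness. If $\kappa\ge n^3$, then $D_i\le n\le2^{3b/8}\le2^{6B\ell}$, so the step counters fit. □

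Proof of Theorem 2: Split the agents recursively. For a set $U$ with more than $\phi$ agents, let $h(U)$ be the expansion of the subgraph it induces. Split off a set $W_U$, with $|W_U|\le|U|/2$, that attains it. The final sets have at most $\phi$ agents, so
$$\sum_U h(U)|W_U|\ge\mathrm{cut}_\phi(\Gamma),$$
where the sum is over all sets that were split.

Draw $\xi\in[1,n]$ with $\ln\xi$ uniform. Select those $U$ with $|U|-|W_U|<\xi\le|U|$. All proper descendants of a selected set have fewer than $\xi$ agents, so the selected sets are disjoint. A set $U$ is selected with probability
$$\frac1{\ln n}\ln\frac{|U|}{|U|-|W_U|}\ge\frac{|W_U|}{|U|\ln n}.$$
Some value of $\xi$ therefore gives disjoint sets $U_i$, each of more than $\phi$ agents, with
$$\sum_i h(U_i)|U_i|\ge\mathrm{cut}_\phi(\Gamma)/\ln n.$$
Discard those with $h(U_i)=0$. The others are connected.

Decompose the Leighton–Rao flow in $U_i$ into simple paths. The path of a uniformly random pair uses each link with probability $O(\log n/(h(U_i)|U_i|))$. Since $h(U_i)\le\Delta$, part 2 of Lemma 2 gives a plan of integer length $D_i=O(\log n/h(U_i))$ for large $\kappa$. Thus $\Lambda=\Omega(\mathrm{cut}_\phi(\Gamma)/\log^2n)$, and Proposition 2 applies. For large $\kappa$ the step counters fit. □

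On lattices, no logarithm is lost.

**Corollary 1.** *Assume Hypothesis 1, and fix $q$ and $\delta\in(0,1/4)$. There is a constant $c>0$ such that the following holds on the $q$-dimensional grid with $n=m^q$ agents, for $n/m\le r\le cn$. Proposition 1 applies with at most $r$ observed links and exponent $O((n/r)^q)$. For sufficiently large $\kappa$, some system is $(r,\kappa^{c(n/r)^q},\delta)$-hard.*

Proof: Dividing the grid into boxes of side at most $a$ cuts at most $qn/a$ links. Take $a=\lceil qn/r\rceil$ for the upper bound.

For the lower bound, use $\lfloor m/a\rfloor^q$ disjoint cubes of side $a=\lfloor c_1n/(2^qr)\rfloor$. Route by correcting the coordinates in order. A random pair uses each link with probability at most $a^{1-q}$, so Lemma 2 gives plans of length $a$. Then $\Lambda\ge n/(2^qa)\ge r/c_1$, and Proposition 2 applies with $\phi=a^q$. □

Two remarks help to interpret these results. First, the upper bounds count arithmetic operations, while the lower bounds count gates. In the hard systems, the posterior probabilities of a slice have bit length polynomial in $n$ and $b$, so this distinction contributes only a polynomial factor.

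Second, for constant $\kappa$ each agent has only a few readings per epoch. In the system of Theorem 1 with $b\ge8Bn$, every agent has readings at every step after its first epoch.

## 6. Junction Trees under Arbitrary Observation Schedules

For methods that build a JT of the unobserved variables, neither Hypothesis 1 nor the logarithmic loss is needed. The theorem below concerns an arbitrary set of probes. It therefore applies to every run of an adaptive policy, even if the JT is chosen with hindsight.

**Theorem 3.** *Consider $T$ slices of a sectioned system on $\Gamma$ whose structure contains the basic arcs. Let $X$ be any set of $rT$ state and interface variables. Suppose that the moral graph, after deletion of $X$ and the sensors, has a JT of width $w\ge1$. Then*
$$\mathrm{cut}_{2w}(\Gamma)\le\Delta\,(2r+n/T).$$

Proof: The moral graph contains the edges $x_{t-1}^jx_t^j$, and the edges $x_t^ju_t^e$ for links $e$ at $j$. Call a maximal run of consecutive unprobed states of one agent a *segment*. The segments are disjoint and connected, and there are at most $|X|+n$ of them.

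Root the JT. By (J1), each segment has a unique highest cluster that meets it. Place a token for the segment there. Process the clusters from the leaves upward. Whenever a cluster and its descendants hold more than $w$ uncollected tokens, mark the cluster and collect those tokens.

At most $(|X|+n)/(w+1)$ clusters are marked. Deleting them divides the JT into pieces, each of which received at most $w$ tokens. Let $X'$ be the union of $X$ and the marked clusters. Then $|X'|\le2|X|+n$, so some slice $t$ contains at most $2r+n/T$ elements of $X'$.

Let $C$ be a connected set of state and interface variables in slice $t$ that avoids $X'$. By (J1), all clusters meeting $C$ lie in one piece. The states in $C$ belong to distinct segments. Each of these segments either has its token in the piece or meets the marked cluster immediately above the piece. There are at most $w$ segments of each kind. So $C$ contains at most $2w$ states.

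Remove from $\Gamma$ each link $e$ with $u_t^e\in X'$, and all links at each agent $j$ with $x_t^j\in X'$. This removes at most $\Delta(2r+n/T)$ links. Each remaining component is either a single agent or gives a set $C$ as above. □

Thus, over a long horizon, any schedule with rate $r$ and width $w$ can be replaced by at most $2\Delta r$ fixed interface variables, with exponent $O(\Delta w)$ in Proposition 1.

## 7. Optimality of Time-Invariant Junction Trees

We now fix the observed variables and consider the reuse of a JT template. This section applies to every structural time-invariant DBN.

Let $V$ be the set of $\eta$ unobserved variables in a slice. Let $M$ be the moral graph on $V\times\mathbb Z$, and let $M_T$ be its restriction to $T$ consecutive slices. The time shift $\sigma$ preserves $M$, and every edge lies within a slice or joins consecutive slices.

**Theorem 4.** *There is an absolute constant $C$ such that a graph $H$ with at most $2\eta$ vertices and the following properties can be computed in time polynomial in $\eta$.*

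1. *Copies of an optimal JT of $H$ can be joined into a junction forest of $M$ that has width $w(H)$ and is mapped onto itself by $\sigma$.*
2. *$w(M_T)=w(H)$ for every $T\ge C\eta^2$.*

Proof: Form the quotient of $M$ by identifying all copies of each variable. Its components can be treated separately, so assume it is connected.

*Rungs and blocks.* Lift a spanning tree of the quotient to a connected set $R$ in $M$ with one copy of each variable. It spans at most $\eta$ slices, and its translates partition $M$. An edge can join $\sigma^iR$ to $\sigma^{i'}R$ only if $|i-i'|\le\eta$. If no edge joins distinct translates, take $H=M[R]$, and both claims are immediate.

Otherwise, let $g$ be the greatest common divisor of the differences $i-i'$ that occur. Put $\tau=\sigma^g$ and $\rho=\lfloor\eta/g\rfloor$. Call $R_i=\tau^iR$ the $i$th *rung*, and let $M^0$ be the subgraph induced by all rungs. Then $M$ is the disjoint union of $g$ translates of $M^0$. In $M^0$, an edge changes the rung index by at most $\rho$.

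Write 1 as a sum of index changes that occur. Order the terms so that all partial sums lie in $[-\rho,\rho]$, by choosing the sign opposite to the current sum while both signs remain. This shows that $R_i$ and $R_{i+1}$ are connected within $R_{i-\rho},\dots,R_{i+\rho}$.

Call $3\rho$ consecutive rungs a *block*. The middle $\rho$ rungs of a block lie in one connected subgraph of the block, its *core*. Every path from the left of a block to its right meets the middle rungs, and hence the core.

*A nested minimum cut.* A *cut* is a pair $(P,Q)$ of vertex sets covering $M^0$, with no edge between $P\setminus Q$ and $Q\setminus P$, such that all sufficiently early rungs lie in $P\setminus Q$ and all sufficiently late rungs lie in $Q\setminus P$. Its order is $|P\cap Q|$. Let $\mu$ be the least order. Cutting at one slice shows that $\mu\le\eta$.

In a minimum cut, no block disjoint from $P\cap Q$ lies between two vertices of $P\cap Q$. Otherwise its core would lie on one side, say in $P\setminus Q$. Moving everything to the left of its middle into $P\setminus Q$ would then lower the order.

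So $P\cap Q$ lies within $O(\eta\rho)$ consecutive rungs. Rungs more than $\rho$ to the left of this range lie in $P\setminus Q$, and those more than $\rho$ to its right lie in $Q\setminus P$. A minimum cut can therefore be found by a maximum flow computation on $O(\eta\rho)$ rungs.

For two cuts, the orders of $(P\cup P',Q\cap Q')$ and $(P\cap P',Q\cup Q')$ have the same sum as the two original orders. Hence these operations preserve minimum cuts. Replace a minimum cut by
$$\Big(\bigcup_{i\ge0}\tau^{-i}P,\ \bigcap_{i\ge0}\tau^{-i}Q\Big),$$
in which only $O(\eta\rho)$ terms matter. We obtain a minimum cut with $P\subseteq\tau P$ and $\tau Q\subseteq Q$.

*The template.* Put $I=P\cap Q$. Let $H$ be the subgraph induced by $Q\cap\tau P$, with each of $I$ and $\tau I$ made complete. The set $\tau P\setminus P$ has one copy of each variable, so $H$ has $\eta+\mu\le2\eta$ vertices.

Every vertex and every edge of $M^0$ lies in some $\tau^iH$: take the largest $i$ for which it lies in $\tau^iQ$. The translates containing a given vertex are consecutive, and $\tau^{i-1}H$ meets $\tau^iH$ exactly in $\tau^iI$.

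A JT of $H$ has a cluster containing $I$ and a cluster containing $\tau I$, by (J2). Link consecutive copies of the JT at these clusters. This gives a JT of $M^0$ preserved by $\tau$, and its $g$ translates prove part 1. Restricting the clusters to $M_T$ gives $w(M_T)\le w(H)$.

*The lower bound.* Take the range of rungs occupied by $H$. Extend it on each side by $2\eta+1$ disjoint blocks, and then by $\rho$ further rungs. Enlarging the initial range by $O(\rho)$ rungs if needed, we may assume that the left extension lies in $P\setminus Q$ and the right extension in $\tau Q\setminus\tau P$. This window spans $O(\eta\rho g+\eta)=O(\eta^2)$ slices, so after translation it lies in $M_T$.

By Menger's theorem, the window has $\mu$ disjoint paths from its first $\rho$ rungs to its last $\rho$ rungs, because a smaller separating set would give a smaller cut. Each path meets $I$ exactly once and $\tau I$ exactly once. Call the part up to $I$ its *past*, and the part from $\tau I$ onward its *future*. Apart from those endpoints, pasts lie in $P\setminus Q$ and futures lie in $\tau Q\setminus\tau P$. These two sets are disjoint from each other and from $H$.

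Take an optimal JT of $M_T$. Its width is at most $2\eta$, since pairs of consecutive slices form a JT. By (J1), each past determines a subtree. Suppose two of these subtrees were disjoint, and take a tree link between them. Each of the $2\eta+1$ left cores meets both pasts, so by (J1) it meets the separator of that link. The cores are disjoint, so this contradicts the width bound.

By (J2), one cluster meets all pasts. Similarly, one cluster meets all futures. Make every cluster complete, which leaves $w(M_T)$ unchanged. Contract each past to its endpoint in $I$, and each future to its endpoint in $\tau I$. Both sets become complete, so $H$ is a minor of the completed graph. By (J3), $w(H)\le w(M_T)$. □

Optimal triangulation for all long horizons thus reduces to triangulating one static graph with at most $2\eta$ vertices. When the objective is the number of variables in the largest cluster, no search over boundaries or longer periods is needed.

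## 8. Conclusion

Interface observability was introduced in [1] as a sufficient condition for efficient exact forecasting. Under Hypothesis 1, we have shown that it is also an optimal use of observations on bounded-degree trees, up to constant factors. For large $\kappa$ the same holds on grids, and it holds on all bounded-degree networks up to $O(\log^2n)$ in the observation rate. Adaptive sensing, approximation and unlimited compilation together do not improve the order of the exponent. For junction tree methods, the corresponding statement needs no hardness assumption, and reusing a suitably chosen template loses nothing in width at long horizons.

The lower bounds are worst-case over parameters, so they leave room for better methods on mixing or weakly coupled systems. We do not know whether the logarithmic factor in Theorem 2 can be removed for arbitrary algorithms, or whether that theorem holds for constant $\kappa$.
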